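\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{A Seventh-Root Law for Range-only Encirclement of a Maneuvering Target with Feasible Smooth Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a constant-speed robot can follow a closed curve around a maneuvering target when it measures only the range. The target is slower than the robot, has bounded acceleration and does not react to the robot. The curve is smooth, simple and strictly feasible for the robot's turning rate, and the range is observed in white Gaussian noise of small level $\sigma$. Up to logarithmic factors, the minimax expected peak error in steady state is of order $\sigma^{4/5}$ for a circle centered at the target, and of order $\sigma^{4/35}$ for every other such curve. The lower bounds hold for all causal controllers, including randomized ones. The upper bounds are attained from every initial state by an explicit controller that weaves at random. Without noise, the same design converges to the curve exponentially fast with probability one.
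\end{abstract}

\section{Introduction}

A robot that escorts or watches a moving object is often required to travel around it along a closed curve. The best-studied case is \emph{circumnavigation}, where the curve is a circle centered at the object. Other patterns are needed when the desired clearance depends on the direction. The task is hardest when the object is uncooperative and only its distance can be measured.

If the robot knows its own position, it can estimate that of the target. \citet{Shames} do so for a stationary or slowly drifting target. If neither position is known, the range can be fed back directly. \citet{Cao} treats a stationary target in this way, and \citet{Hashemi} prove recurrence under measurement noise. For a target with bounded speed and acceleration, \citet{Matveev} give a sliding mode law, and \citet{Dong2020} give a PD-like law whose error bound grows with the target's maneuverability. All these results concern circles.

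\citet{Dong2019} raised the problem of range-only encirclement with \emph{any smooth pattern}. They consider a stationary target, describe the pattern by a reference range $r(t)$, and examine noise by simulation. Once the target maneuvers, a reference range no longer determines a shape. The robot must also find the bearing, and range-only sensing admits ghost targets that produce the same measurements \citep{Song,Pillon}. This leads to two questions. Can a noncircular shape still be followed, and what accuracy can any controller achieve under noise?

We answer both for the robot and target models of \citet{Dong2020}, with a target that does not react to the robot and a pattern that is strictly feasible. Without noise, a randomized controller achieves zero steady-state error almost surely. With white noise of small level $\sigma$, the optimal expected peak error is, up to logarithmic factors,
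\[
\sigma^{4/5}\ \text{ for a circle centered at the target},\qquad
\sigma^{4/35}\ \text{ for every other pattern}.
\]
Thus an arbitrarily small deformation of the circle replaces the optimal rate by its seventh root. The cause is a blind direction. A constant-speed robot can accelerate only sideways, and such accelerations reveal very little about the bearing when the target is abeam. On a noncircular pattern, the target can make this happen at a point where the bearing matters.

Section \ref{sec:prob} formulates the problem and states the main theorem. Section \ref{sec:design} constructs the controller, and Section \ref{sec:upper} analyzes it. Section \ref{sec:lower} proves the lower bound for noncircular patterns. Section \ref{sec:circle} treats the circle, and Section \ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:prob}

Let $\bm e(\theta)=(\cos\theta,\sin\theta)$ and $\bm n(\theta)=(-\sin\theta,\cos\theta)$. The robot obeys
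\begin{equation}\label{eq:robot}
\dot{\bm p}=v\,\bm e(\theta),\qquad \dot\theta=u,\qquad |u|\le\bar u .
\end{equation}
Coordinates are attached to its initial pose, so it obtains $\theta$ by integrating its own input. A target trajectory $\bm o$ is \emph{admissible} if its velocity is Lipschitz and
\[
|\dot{\bm o}|\le w,\qquad |\ddot{\bm o}|\le a\quad\text{a.e.},
\]
where $0<w<v$ and $a>0$ are known. The point $\bm o(0)$ is arbitrary and unknown. With $\bm z=\bm p-\bm o$ and $d=|\bm z|$, the robot observes
\begin{equation}\label{eq:obs}
\dd y=d(t)\,\dd t+\sigma\,\dd W,
\end{equation}
where $W$ is a standard Brownian motion.

A \emph{controller} gives $u(t)$ as a progressively measurable function of $y$ on $[0,t]$ and of a random seed independent of $W$. The target trajectory may be chosen with knowledge of the controller, but not of the seed or the noise. For $\sigma>0$ the closed loop is understood in the weak sense. Given the seed and the target, the law of $y$ on a bounded interval has the Girsanov density
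\begin{equation}\label{eq:gir}
\Lambda(d)=\exp\Big(\frac1{\sigma^2}\int d\,\dd y-\frac1{2\sigma^2}\int d^2\,\dd t\Big)
\end{equation}
with respect to the law of $\sigma W$. Since $d$ is Lipschitz in $t$, the first integral is defined pathwise.

A \emph{pattern} is a smooth regular simple closed curve $\Gamma$ that surrounds the origin. It is \emph{circular} if it is a circle centered at the origin, and \emph{noncircular} otherwise. The tracking error and its minimax steady-state value are
\begin{equation}\label{eq:risk}
\varepsilon(t)=\dist(\bm z(t),\Gamma),\qquad
\mathcal E(\sigma)=\inf_{\text{controllers}}\ \sup_{\bm o}\ \limsup_{t\to\infty}\ \E\max_{[t,t+1]}\varepsilon .
\end{equation}
Let $\bar\kappa$ be the largest absolute curvature of $\Gamma$. We call $\Gamma$ \emph{strictly feasible} if
\begin{equation}\label{eq:feas}
\bar u\sqrt{v^2-x^2}>a+\bar\kappa\Big(\sqrt{v^2-x^2}+\sqrt{w^2-x^2}\Big)^2\qquad\text{for all }x\in[0,w].
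\end{equation}
Even a fully informed robot needs the non-strict form of \eqref{eq:feas} to stay on $\Gamma$ for all admissible target velocities and accelerations; see Section \ref{sec:law}.

\begin{thm}\label{thm:main}
Let $\Gamma$ be a strictly feasible pattern. There are $c,C,\sigma_0>0$ such that the following hold for $0<\sigma\le\sigma_0$.
\begin{itemize}
\item[(a)] If $\Gamma$ is noncircular, then
$c\,\sigma^{4/35}\le\mathcal E(\sigma)\le C\sigma^{4/35}\log^{2/7}(1/\sigma)$.
\item[(b)] If $\Gamma$ is circular, then
$c\,\sigma^{4/5}\le\mathcal E(\sigma)\le C\sigma^{4/5}\log^{2/5}(1/\sigma)$.
\end{itemize}
\end{thm}

The theorem is the combination of Propositions \ref{prop:upper}--\ref{prop:circle} below. Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $v,w,a,\bar u$ and $\Gamma$, unless indicated otherwise. The time scales $h$ and $\tau$ are always taken sufficiently small in terms of these data.

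\section{Controller Design}\label{sec:design}

The controller alternates between steering and short random maneuvers, called probes. Each probe yields an estimate of $\bm z$ without using earlier estimates.

\subsection{Locating the target by a random probe}\label{sec:probe}

Take $h$ and $\tau$ such that
\begin{equation}\label{eq:scales}
\sigma\le h^{5/2},\qquad h\log(1/h)\le\tau^7,\qquad M:=\tau/h\in\mathbb N .
\end{equation}
A \emph{probe} lasts $2\tau$ and consists of $2M$ cells of length $h$. Write $\bm e,\bm n$ for the values of $\bm e(\theta),\bm n(\theta)$ at its start. In cell $j$ the robot draws a fresh fair sign $\xi_j$. It applies $u=\xi_j\bar u$ on the first and last quarters of the cell, and $u=-\xi_j\bar u$ in between.

By symmetry, the heading and the lateral position return to their initial values after every cell, and the forward motion does not depend on $\xi_j$. Hence, on cell $j$,
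\begin{equation}\label{eq:split}
\bm z(t)=X(t)\bm e+\big(N(t)+\xi_jb(t)\big)\bm n ,
\end{equation}
where $X$ and $N$ do not depend on the signs. The known $h$-periodic function $b$ is $O(h^2)$. The first two derivatives of $X$ and $N$ are bounded by $C$. Since the heading varies by $O(h)$,
\begin{equation}\label{eq:mono}
\dot X\ge (v-w)/2 .
\end{equation}

Let $\langle F\rangle_l$, $l=1,2,3$, be the mean of a function $F$ over the $l$-th third of a cell. Put $\Delta F=2\langle F\rangle_2-\langle F\rangle_1-\langle F\rangle_3$. Up to $O(h^4)$, the function $b$ is $h^2$ times a fixed symmetric profile that increases strictly on the first half of the cell. Therefore $\Delta b\ge ch^2$.

Let $Y_{jl}$ be $3/h$ times the increment of $y$ over the $l$-th third of cell $j$, and define
\[
Q_j=\xi_j\,\frac{2Y_{j2}^2-Y_{j1}^2-Y_{j3}^2}{2\,\Delta b}.
\]
The kernel $K(x)=9/4-15x^2$ on $[-1/2,1/2]$ has integral one, and its first and second moments vanish. Let $t^1$ and $t^2=t^1+\tau$ be the midpoints of the two halves of the probe. For a cell $j$ in half $i$, let $K_j$ be the integral of $\tau^{-1}K((t-t^i)/\tau)$ over that cell. Summing over half $i$, set
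\[
\hat N_i=\sum_jK_jQ_j,\qquad \hat P_i=\sum_jK_jY_{j2}^2,\qquad \hat G_i=\hat P_i-\hat N_i^2 .
\]
The probe returns the range estimate $\hat d=(\hat P_2^+)^{1/2}$, where $x^+=\max\{x,0\}$. It also returns the time-stamped \emph{position fix}
\begin{equation}\label{eq:fix}
(\hat t,\hat{\bm z})=
\begin{cases}
\big(t^2,\ (\hat G_2^+)^{1/2}\bm e+\hat N_2\bm n\big),&\hat G_2\ge\hat G_1,\\[2pt]
\big(t^1,\ -(\hat G_1^+)^{1/2}\bm e+\hat N_1\bm n\big),&\hat G_2<\hat G_1 .
\end{cases}
\end{equation}

\subsection{Steering from the position fixes}\label{sec:law}

Let $\bm\gamma$ be a unit-speed, $C^1$, piecewise smooth path with tangent $\bm T$, left normal $\bm\nu$ and curvature $|\kappa|\le\bar\kappa$. There is $r_0>0$, depending only on $\bar\kappa$, such that points within $r_0$ of $\bm\gamma(s_0)$ have Lipschitz Frenet coordinates $\bm z=\bm\gamma(s)+\ell\bm\nu(s)$ with $s$ near $s_0$. Almost everywhere,
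\begin{equation}\label{eq:frenet}
\dot s=\frac{\dot{\bm z}\cdot\bm T}{1-\kappa\ell},\qquad
\dot\ell=\dot{\bm z}\cdot\bm\nu,\qquad
\ddot\ell=vu\,\bm e(\theta)\cdot\bm T-\ddot{\bm o}\cdot\bm\nu-\frac{\kappa(\dot{\bm z}\cdot\bm T)^2}{1-\kappa\ell}.
\end{equation}
Suppose that $\ell=\dot\ell=0$ and $\dot s>0$, and put $x=\dot{\bm o}\cdot\bm\nu$. Then $|\dot{\bm o}\cdot\bm T|\le\sqrt{w^2-x^2}$ and $v\bm e(\theta)\cdot\bm T=\sqrt{v^2-x^2}$. So \eqref{eq:feas} says exactly that the input keeping $\ddot\ell=0$ always lies strictly inside $[-\bar u,\bar u]$. By compactness there are $\eta,\mu,A>0$ such that, whenever $|\ell|,|\dot\ell|\le\eta$ and $\dot s>0$,
\begin{equation}\label{eq:auth}
\dot s\ge (v-w)/2,\qquad |\ddot\ell|\le A,\qquad u=\pm\bar u\ \Longrightarrow\ \pm\ddot\ell\ge\mu .
\end{equation}
Set $\lambda=\mu/(2\mu+2A)$. The controller has two modes and starts in the first. Its constants $T_0,R_0,R,C_0,H,B$ are fixed, in this order, in Section \ref{sec:upper}. None depends on the initial state or on $\sigma$.

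\medskip\noindent\emph{Approach mode.}
This mode proceeds in rounds. A round begins with a probe at the current heading $\theta$, a quarter turn to the left, and a second probe. Let $\hat N$ and $\hat N'$ be the values of $\hat N_2$ in these probes, and put
\[
\tilde{\bm z}=\hat N\bm n(\theta)+\hat N'\bm n(\theta+\pi/2).
\]
If $|\tilde{\bm z}|\le R_0$, the tracking mode starts. Otherwise the robot turns to the direction $-\tilde{\bm z}$ and goes straight for time $T_0$. Turns are made at the rate $\bar u$.

\medskip\noindent\emph{Tracking mode.}
Time is divided into slots $[t_k,t_{k+1}]$ of length $L_k=2\tau/\lambda$. The last fraction $\lambda$ of a slot is a probe. On the rest of the slot $u$ equals a constant $u_k$, which is zero in the first two slots. Afterwards, let $\hat{\bm z}_k$ and $\hat{\bm v}_k$ be the value at $t_k$ and the slope of the affine function through the last two fixes.

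At the first such $k$, the robot plans a path $\bm\gamma$ for $\bm z$. The path starts at $\bm\gamma(0)=\hat{\bm z}_k$ in the direction of $\hat{\bm v}_k$. It joins $\Gamma$ tangentially at a fixed point and then runs around $\Gamma$ counterclockwise forever. The lead-in consists of two left arcs of radius $1/\bar\kappa$ and a segment between them \citep{Dubins}. For $s<0$ the path is extended straight.

Let $(\hat s_k,\hat\ell_k)$ be the Frenet coordinates of $\hat{\bm z}_k$ near $\hat s_{k-1}$; at the planning step they are $(0,0)$. The steering law is
\begin{equation}\label{eq:law}
u_k=-\bar u\,\sgn(\hat x_k+B\hat m_k),\qquad
\hat x_k=\frac{\hat\ell_k}{L_k^2},\qquad \hat m_k=\frac{\hat{\bm v}_k\cdot\bm\nu(\hat s_k)}{L_k},
\end{equation}
with $\sgn 0=1$. Define the norm $V(x,m)=\max\{|x|/2,\,|x+Bm|\}$. Before applying \eqref{eq:law}, the robot makes three tests, and it returns to the approach mode if one fails.
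\begin{itemize}
\item[(T1)] The last two probes gave $\hat d\le R-1$.
\item[(T2)] At the planning step, $|\hat{\bm z}_k|\le3R_0$ and $\hat{\bm v}_k\ne0$. At later steps, $|\hat{\bm z}_k-\bm\gamma(\hat s_{k-1})|\le r_0$, $\hat s_k\ge\hat s_{k-1}$ and $\hat{\bm v}_k\cdot\bm T(\hat s_k)>0$.
\item[(T3)] $V(\hat x_k,\hat m_k)\le(H+2C_0)B$.
\end{itemize}
These tests let the robot recover from the rare bad fixes that occur on an infinite horizon.

\subsection{Interpreting the exponent}

The following heuristic is not used in the proofs. Weaving on the time scale $h$ moves the robot by $h^2$, which is visible above the noise when $h\approx\sigma^{2/5}$. In each cell the target's acceleration can disturb the range just as much. Averaging $\tau/h$ cells therefore gives $N$ with an error of order $\sqrt{h/\tau}$.

In time $\tau$ the target drifts unpredictably by $\tau^2$, so $\tau^2$ is the accuracy to aim for. When the target is abeam, $|X|\approx\tau$. Recovering $X$ to within $\tau^2$ from $X^2\approx d^2-N^2$ then requires $N$ to within $\tau^3$. The balance $\sqrt{h/\tau}=\tau^3$ gives $\tau^2=(h^2)^{1/7}$.

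\subsection{Relation to earlier work}

The controllers of \citet{Matveev}, \citet{Cao} and \citet{Dong2019,Dong2020} are deterministic. For $\sigma=0$, the usual ghost construction \citep{Song,Pillon} shows why randomness is needed here. Let a deterministic controller generate $\bm p$ against a stationary target $\bm o$, and let $\Omega$ be a small rotation. The target $\bm p-\Omega(\bm p-\bm o)$ is admissible and gives the same ranges, but it rotates the relative trajectory by $\Omega$. This ghost must know $\bm p$ in advance, which the random signs prevent.

Several ingredients are borrowed. Squared ranges are used for localization by \citet{Shames}. Correlation with random inputs is an established way to reject arbitrary bounded disturbances \citep{Granichin}. The law \eqref{eq:law} is a sampled sliding mode law in the spirit of \citet{Matveev}. The rate $\sigma^{4/5}$ is the classical one for estimating a function with a bounded second derivative, and our lower bounds use Le Cam's two-point method \citep{Tsybakov}. The new steps are the fix \eqref{eq:fix}, which stays accurate in the blind direction, and the causal coupling of Lemma \ref{lem:couple}, which applies to every way of steering.

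\section{Encirclement with General Patterns}\label{sec:upper}

\subsection{Accuracy and convergence}

\begin{prop}\label{prop:upper}
Let $\Gamma$ be strictly feasible and consider the controller of Section \ref{sec:design}.
\begin{itemize}
\item[(a)] For small $\sigma>0$, let $h=\sigma^{2/5}$ and let $\tau$ be the least value allowed by \eqref{eq:scales}. Then, for every admissible target,
\[
\limsup_{t\to\infty}\E\max_{[t,t+1]}\varepsilon\le C\sigma^{4/35}\log^{2/7}(1/\sigma).
\]
\item[(b)] Let $\sigma=0$ and $\rho>0$. In a slot or round that starts at time $t$, use $\tau=\tau_0e^{-\rho t/2}$ and $h=\tau/\lceil\tau^{-7}\rceil$, where $\tau_0$ is small enough in terms of $\rho$ and the data. Then, for every admissible target, almost surely $\varepsilon(t)\le Ce^{-\rho t}$ for all large $t$, and $\bm z$ winds around the origin infinitely often.
\end{itemize}
\end{prop}

\subsection{Proof of Proposition \ref{prop:upper}}

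Lemma \ref{lem:probe} shows that a probe is accurate with high probability. Lemma \ref{lem:track} shows that accurate fixes keep the robot near its path. Lemma \ref{lem:recover} shows that the controller recovers from any state.

\begin{lem}\label{lem:probe}
Let a probe satisfying \eqref{eq:scales} start at $t_0$, and put $\bar d=1+d(t_0)$. Given the past, with probability at least $1-h^{10}$:
\begin{itemize}
\item[(i)] $|\hat N_i-\bm z(t^i)\cdot\bm n|\le C\bar d\tau^2$ for $i=1,2$, and $|\hat d-d|\le1$ throughout the probe;
\item[(ii)] if $d(t_0)\le R$ and $\tau$ is small in terms of $R$, then $|\hat{\bm z}-\bm z(\hat t)|\le C_R\tau^2$, where $C_R$ also depends on $R$.
\end{itemize}
\end{lem}

A probe with these properties is called \emph{good}.

\begin{proof}
Given the past, $X$ and $N$ are fixed functions, and the statistics of different cells are independent. In cell $j$ we have $Y_{jl}=\langle d\rangle_l+\omega_{jl}$. The $\omega_{jl}$ are centered Gaussian variables, independent of $\xi_j$, with variance $3\sigma^2/h\le3h^4$. By \eqref{eq:split},
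\[
\langle d\rangle_l^2=\langle X^2+N^2+b^2\rangle_l+2\xi_j\langle Nb\rangle_l-\big\langle(d-\langle d\rangle_l)^2\big\rangle_l .
\]
We examine the contribution of each term to $Q_j$.

The first term does not depend on $\xi_j$. Also $\Delta(X^2+N^2+b^2)=O(\bar dh^2)$, because $\Delta$ annihilates affine functions. Its contribution therefore has mean zero and size $O(\bar d)$. The second term contributes $\Delta(Nb)/\Delta b=N(t)+O(h)$ for any $t$ in the cell. The third term is $O(h^2)$, since $d$ is Lipschitz. Flipping $\xi_j$ changes $d$ by $O(h^2)$ and hence changes this term by $O(h^3)$. Its contribution has mean $O(h)$ and size $O(1)$.

The noise terms $2\langle d\rangle_l\omega_{jl}+\omega_{jl}^2$ make a contribution with mean zero and subexponential norm $O(\bar d)$. Thus $\E Q_j=N(t)+O(h)$, and $Q_j$ has subexponential norm $O(\bar d)$.

Since $|K_j|\le C/M$, Bernstein's inequality \citep[Theorem 2.8.2]{Vershynin} gives
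\[
\mathbb P\Big(\Big|\sum_jK_j(Q_j-\E Q_j)\Big|>\bar d\,x\Big)\le2\exp\big(-cM\min\{x,x^2\}\big).
\]
Take $x=C\tau^3$ and note that $M\tau^6\ge\log(1/h)$. The same argument applies to $Y_{j2}^2$, whose mean is $X^2+N^2+O(\bar dh)$ and whose centered subexponential norm is $O(\bar d)$. Write $[F]_i=\int F(t^i+\tau x)K(x)\,\dd x$. As $h\le\tau^3$, with probability at least $1-h^{10}$ we obtain
\begin{equation}\label{eq:good}
\hat N_i=[N]_i+O(\bar d\tau^3),\qquad \hat P_i=[X^2+N^2]_i+O(\bar d\tau^3),\qquad i=1,2 .
\end{equation}
For $F\in\{X,N\}$ and $F_i=F(t^i)$, the vanishing moments of $K$ give
\begin{equation}\label{eq:mom}
[F-F_i]_i=O(\tau^2),\qquad [(F-F_i)^2]_i=O(\tau^3).
\end{equation}
Part (i) follows, using $\hat P_2=d^2+O(\bar d\tau)$ throughout the probe.

For (ii), let the constants depend on $R$. By \eqref{eq:mom},
\[
[N^2]_i-[N]_i^2=[(N-N_i)^2]_i-[N-N_i]_i^2=O(\tau^3).
\]
Together with \eqref{eq:good}, this yields $\hat G_i=X_i^2+O(\tau^2|X_i|+\tau^3)$. By \eqref{eq:mono}, $X_2-X_1\ge c\tau$. Hence $\bar X:=\max\{|X_1|,|X_2|\}\ge c\tau/2$, and
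\[
|\hat G_i-X_i^2|\le C\tau^2\bar X,\qquad i=1,2.
\]
Suppose that $\hat G_2\ge\hat G_1$. Then $X_2^2\ge\bar X^2-C\tau^2\bar X$, so $|X_2|\ge\bar X-C\tau^2$. If $X_2\le0$, we would have $\bar X\ge|X_2|+c\tau$, which is impossible for small $\tau$. Thus $X_2\ge\bar X/2$, and
\[
\big|(\hat G_2^+)^{1/2}-X_2\big|\le|\hat G_2-X_2^2|/X_2\le C\tau^2 .
\]
If $\hat G_2<\hat G_1$, the same argument gives $X_1\le-\bar X/2$ and $|(\hat G_1^+)^{1/2}+X_1|\le C\tau^2$. With (i), this proves (ii).
\end{proof}

We now choose the constants. Consider a round whose probes are good, and let $\bm z,d$ be the values at its start. Apart from the straight run, the round lasts at most $C$. Lemma \ref{lem:probe}(i) therefore gives $|\tilde{\bm z}-\bm z|\le C+C\tau^2d$. If $d\ge vT_0$, the range after the straight run is at most
\[
d-(v-w)T_0+vT_0\Big|\frac{\tilde{\bm z}}{|\tilde{\bm z}|}-\frac{\bm z}{|\bm z|}\Big|+C .
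\]
Take $T_0$ large, then $R_0$ large, then $\tau$ small. We obtain:
\begin{equation}\label{eq:round}
\text{a round with good probes reduces $d$ by at least $1$, or starts tracking with $d\le2R_0$.}
\end{equation}

Every planned lead-in has length at most $C$. Choose $R\ge3R_0+3$ so that $|\bm\gamma(s)|\le R-3$ for all planned paths and all $s\ge0$. From now on $R$ is absorbed into the constants.

We allow $1\le L_k/L_{k+1}\le1+c_0$, with $c_0\le1$ chosen below. Suppose that the last two probes are good and (T1) holds. Their time stamps are at least $cL_k$ apart and $|\ddot{\bm z}|\le C$. Hence
\begin{equation}\label{eq:state}
|\hat{\bm z}_k-\bm z(t_k)|\le CL_k^2,\qquad|\hat{\bm v}_k-\dot{\bm z}(t_k)|\le CL_k .
\end{equation}
Put $x_k=\ell(t_k)/L_k^2$, $m_k=\dot\ell(t_k)/L_k$ and $V_k=V(x_k,m_k)$, using Frenet coordinates near $\hat s_k$. By \eqref{eq:state} there is $C_0$ such that, near the path,
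\begin{equation}\label{eq:est}
|\hat x_k-x_k|\le C_0,\qquad|\hat m_k-m_k|\le C_0 .
\end{equation}
Finally, set
\[
H=4C_0+A+\mu+4,\qquad B=2(6H+A+2)/\mu>1 .
\]
Then \eqref{eq:est} implies that both $V_k$ and $S_k:=x_k+Bm_k$ are estimated to within $2C_0B$.

\begin{lem}\label{lem:track}
There is $c_0>0$ with the following property. If \eqref{eq:est} holds, $V_k\le2HB$ and $\dot s(t_k)>0$, then under \eqref{eq:law}
\[
V_{k+1}\le\max\{V_k,HB\}-1 .
\]
Moreover, $|\ell|\le CL_k^2$ and $\dot s\ge(v-w)/2$ throughout the slot.
\end{lem}

\begin{proof}
Put $V^*=\max\{V_k,HB\}$. Then $|x_k|\le2V^*$ and $|m_k|\le3V^*/B\le6H$. By continuity, \eqref{eq:auth} applies on the whole slot, which gives the last assertion.

Assume first that $L_{k+1}=L_k$. Then $|x_{k+1}-x_k-m_k|\le A/2$. The increment $g=m_{k+1}-m_k$ satisfies
\[
|g|\le A,\qquad g\sgn u_k\ge(1-\lambda)\mu-\lambda A=\mu/2 .
\]
Since $x_k+m_k=(1-1/B)x_k+S_k/B$,
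\[
|x_{k+1}|/2\le V^*-V^*/(2B)+A/4\le V^*-2 .
\]
Also
\[
|S_{k+1}-S_k-Bg|\le6H+A=B\mu/2-2 .
\]
If $|S_k|\le2C_0B$, it follows that $|S_{k+1}|\le(2C_0+A+\mu/2)B-2\le V^*-2$. If $S_k>2C_0B$, then $u_k=-\bar u$, and
\[
-(A+\mu/2)B+2\le S_{k+1}\le S_k-2 .
\]
The case $S_k<-2C_0B$ is symmetric. Hence $V_{k+1}\le V^*-2$.

In general, $x_{k+1}$ and $m_{k+1}$ are further multiplied by $(L_k/L_{k+1})^2$ and $L_k/L_{k+1}$. They are bounded, so this changes $V_{k+1}$ by at most one if $c_0$ is small.
\end{proof}

\begin{lem}\label{lem:recover}
There are constants $C_1,T_1,R_1$ with the following property. Suppose that all probes starting in $[t',t'']$ are good, whatever happened before $t'$.
\begin{itemize}
\item[(i)] For $t'+C_1(1+d(t'))\le t\le t''$, the robot advances along $\Gamma$ with $\dot s\ge(v-w)/2$, and $\varepsilon(t)\le CL_k^2$, where $L_k$ is the current slot length.
\item[(ii)] If $d(t')\ge R_1$ and $t''\ge t'+T_1$, then $d(t'+T_1)\le d(t')-1$.
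\end{itemize}
\end{lem}

\begin{proof}
Consider a step of the tracking mode at which the last two probes are good. If the tests are passed, then \eqref{eq:state} and \eqref{eq:est} hold, and (T3) gives $V_k\le(H+4C_0)B\le2HB$. Since $|\dot{\bm z}|\ge v-w$ and $\dot\ell$ is small, (T2) gives $\dot s>0$. So Lemma \ref{lem:track} applies. Within $HB+1$ slots, either a test fails or $V_k\le HB$.

In the second case all later tests are passed, by induction. Indeed, the robot stays near the path, so $d\le R-2$ and (T1) holds. Test (T2) follows from \eqref{eq:state} and $\dot s\ge(v-w)/2$. Test (T3) follows from $V_k\le HB$, which Lemma \ref{lem:track} preserves. Since $\hat s_k\ge0$, the robot leaves the lead-in within time $C$, and the conclusion of (i) holds from then on.

In the first case, or if the robot is in the approach mode at $t'$ and stays in it, a new round starts by time $t'+C$. By \eqref{eq:round}, tracking starts with $d\le2R_0$ within a further time $C(1+d(t'))$. The tests at the planning step are then passed, and $V_k\le2C_0B\le HB$. This is the second case, so (i) is proved.

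For (ii), let $R_1=R+1+2vT_1$. Then $d>R$ on $[t',t'+T_1]$, so good probes fail (T1). Apart from two intervals of length at most $C$, this period consists of rounds of bounded duration, each of which reduces $d$ by at least one. A large $T_1$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
(a) At most $C/h$ probes start in a unit of time. Given the past at time $t$, a bad probe starts in $[t,t+T_1]$ with probability at most $Ch^9$. By Lemma \ref{lem:recover}(ii) and $|\dot d|\le2v$,
\[
\E e^{d(t+T_1)}\le\big(e^{-1}+Ch^9e^{2vT_1}\big)\E e^{d(t)}+e^{R_1+2vT_1}\le\tfrac12\E e^{d(t)}+C .
\]
Hence $\limsup_t\E e^{d(t)}\le C$ for every initial distance.

Let $t$ be large. Outside an event of probability at most $Ch^8+Ce^{-c/h}\le h^6$, all probes starting in $[t-1/h,t+1]$ are good and $C_1(1+d(t-1/h))\le1/h$. Then Lemma \ref{lem:recover}(i) applies on $[t,t+1]$. On the exceptional event, use $\max_{[t,t+1]}\varepsilon\le d(t)+C$ and the Cauchy--Schwarz inequality. This gives
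\begin{equation}\label{eq:final}
\limsup_{t\to\infty}\E\max_{[t,t+1]}\varepsilon\le CL^2+Ch^3,
\end{equation}
where $L=2\tau/\lambda\le C(h\log(1/h))^{1/7}$. Part (a) follows.

(b) For small $\tau_0$, both \eqref{eq:scales} and $L_k/L_{k+1}=e^{\rho L_k/2}\le1+c_0$ hold. There are $O(1/\tau)$ probes per unit time, and each is bad with conditional probability at most $\tau^{80}$. The expected total number of bad probes is therefore finite. Almost surely there is a last one, and Lemma \ref{lem:recover}(i) completes the proof.
\end{proof}

\begin{rem}
The proof uses only that the target's motion during a probe is determined when the probe starts. Proposition \ref{prop:upper} therefore also holds for a target that watches the robot and reacts with a delay of at least $2\tau$.
\end{rem}

\section{Accuracy Limit for Noncircular Patterns}\label{sec:lower}

\subsection{A bound for all controllers}

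\begin{prop}\label{prop:lower}
Let $\Gamma$ be a noncircular pattern. For all small $\sigma>0$ and every controller, there is an admissible target for which
\[
\limsup_{t\to\infty}\E\max_{[t,t+1]}\varepsilon\ge c\,\sigma^{4/35}.
\]
\end{prop}

\subsection{Proof of Proposition \ref{prop:lower}}

We construct a random target that is independent of the seed and the noise. Lemma \ref{lem:visit} shows that an accurate robot must pass through a blind configuration. Lemma \ref{lem:couple} shows that it is then likely to err.

Let $\bm\gamma$ now parametrize $\Gamma$ by arc length. The derivative of $|\bm\gamma|$ is continuous, vanishes somewhere, and is not identically zero. It thus takes arbitrarily small nonzero values. Choose $\bm z_*\in\Gamma$ at such a value, with tangent $\bm T_*$ and normal $\bm\nu_*$. Put $\bm g=\bm z_*/|\bm z_*|$, and let $\bm f\perp\bm g$ be the unit vector with $\bm f\cdot\bm T_*>0$. If the chosen value is small enough, then
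\begin{equation}\label{eq:star}
|\bm f\cdot\bm\nu_*|=|\bm g\cdot\bm T_*|>0,\qquad \bm v_*:=v(\bm f-\bm T_*)\ \text{ satisfies }\ |\bm v_*|\le w/2 .
\end{equation}
Fix a base trajectory $\bm o_b$ with speed at most $w/2$, acceleration at most $a/2$, and a velocity of integer period $T_b$. We require that each period $[kT_b,(k+1)T_b]$ contain an interval on which $\dot{\bm o}_b=\bm v_*$ and one on which $\dot{\bm o}_b=-\bm v_*$. Both have length $2+2|\Gamma|/(v-w)$, where $|\Gamma|$ is the length of $\Gamma$.

Let $h=\sigma^{2/5}$. Let $\tau=Mh$ be the largest multiple of $h$ with $\tau^7\le c_1h$, where $c_1>0$ is fixed below. Divide time into \emph{blocks} of length $2\tau$, and set $\bm o=\bm o_b+\bm q$. On the first half of a block, in local time $t\in[0,\tau]$, let
\begin{equation}\label{eq:prior}
\bm q=\alpha\Big(\frac{\beta t^2}{2}\bm f+J(t)\bm g\Big),\qquad
\ddot J=Z_0+Z_1\frac t\tau+Z_2\frac{t^2}{\tau^2}+U_j\quad\text{on }[(j-1)h,jh),
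\end{equation}
with $J(0)=\dot J(0)=0$. Here $\beta$ is a fair sign, and each coordinate of
\[
\Xi=(Z_0,Z_1,Z_2,U_1,\dots,U_M)
\]
has the density $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. All these variables are independent and are drawn afresh in every block.

On the second half of the block, $\bm q$ is the cubic that brings $(\bm q,\dot{\bm q})$ back to zero. Then $|\ddot{\bm q}|\le C\alpha$ and $|\dot{\bm q}|\le C\alpha\tau$. We fix $\alpha\in(0,1]$ so small that every realization is admissible.

Call a block \emph{blind} if $\ddot{\bm o}_b=0$ on it and, at its start,
\[
|\bm z-\bm z_*|\le C_2\tau,\qquad\min_\pm|\bm e(\theta)\pm\bm f|\le C_2\tau .
\]

\begin{lem}\label{lem:visit}
For a suitable constant $C_2$, every period on which $\varepsilon\le\tau^2$ contains a blind block.
\end{lem}

\begin{proof}
Use Frenet coordinates along $\Gamma$. We have $|\ell|\le\tau^2$, and $|\ddot\ell|\le C$ by \eqref{eq:frenet}. Taylor's formula on intervals of length $\tau$ gives $|\dot\ell|\le C\tau$. Since $|\dot{\bm z}|\ge v-w$, the sign of $\dot s$ is constant over the period and $|\dot s|\ge(v-w)/2$.

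Suppose that $\dot s>0$. Then $\bm\gamma(s)=\bm z_*$ at some time in the interval where $\dot{\bm o}_b=\bm v_*$, at distance at least one from its ends. At that time,
\[
v\,\bm e(\theta)\cdot\bm\nu_*=\bm v_*\cdot\bm\nu_*+O(\tau)=v\,\bm f\cdot\bm\nu_*+O(\tau).
\]
As in Section \ref{sec:law}, $\dot s>0$ forces $\bm e(\theta)\cdot\bm T_*\ge c$. Hence $\bm e(\theta)=\bm f+O(\tau)$. If $\dot s<0$, the interval where $\dot{\bm o}_b=-\bm v_*$ gives $\bm e(\theta)=-\bm f+O(\tau)$ in the same way. Since $\bm z$ and $\theta$ are Lipschitz, the block containing this time is blind.
\end{proof}

\begin{lem}\label{lem:couple}
There are $c_1>0$ and $c_2\in(0,1]$ such that the following holds for every controller. Condition on the seed and on the histories of $y$ and $\bm o$ up to the start of a blind block. Then $\varepsilon\ge c_2\tau^2$ at the midpoint of the block with probability at least $1/16$.
\end{lem}

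\begin{proof}
We pair each realization having $\beta=1$ with one having $\beta=-1$, the same observations and almost the same range. Work in local time $t\in[0,\tau]$.

\emph{Step 1: exact compensation.}
Fix an observation path $y$, which determines $\bm p$. Fix also $\Xi\in[-1,1]^{M+3}$. Put
\[
x=(\bm p-\bm o_b)\cdot\bm f,\qquad r=(\bm p-\bm o_b)\cdot\bm g-\alpha J .
\]
For $\beta=1$ the relative position is $\bm z_+=(x-\alpha t^2/2)\bm f+r\bm g$. The point $(x+\alpha t^2/2)\bm f+(r+\chi)\bm g$ has the same norm if
\[
\chi=\sqrt{r^2-2\alpha t^2x}-r .
\]
Because the block is blind, $\bm n(\theta)\cdot\bm f=O(\tau)$ on it for every input. Hence
\[
|x|\le C\tau,\qquad|\dot x|\le C,\qquad|\ddot x|=|vu\,\bm n(\theta)\cdot\bm f|\le C\tau .
\]
The last bound is where the constant speed enters. Also $c\le r\le C$ and $|\dot r|,|\ddot r|\le C$.

Use the submultiplicative norm
\[
\|F\|=\|F\|_\infty+\tau\|\dot F\|_\infty+\tfrac12\tau^2\|\ddot F\|_\infty .
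\]
Let $x^{(1)}$ and $r^{(1)}$ be the first-order Taylor polynomials at $t=0$ of $x$ and $1/r$, respectively. They are determined by the conditioning. We have
\[
\|t^2\|\le C\tau^2,\quad\|x\|\le C\tau,\quad\|1/r\|\le C,\quad\|x-x^{(1)}\|\le C\tau^3,\quad\|1/r-r^{(1)}\|\le C\tau^2 .
\]
The binomial series gives $\|\chi+\alpha t^2x/r\|\le C\tau^6$. With $\Pi=-\alpha t^2x^{(1)}r^{(1)}$, it follows that $\|\Pi\|\le C\tau^3$ and $\|\chi-\Pi\|\le C\tau^5$. In particular,
\begin{equation}\label{eq:resid}
|\ddot\chi-\ddot\Pi|\le C\tau^3 .
\end{equation}
Moreover, $\ddot\Pi$ is a fixed polynomial in $t/\tau$ of degree at most two, with coefficients $O(\tau)$. Both $\chi$ and $\Pi$ vanish at $0$ together with their first derivatives.

\emph{Step 2: causal approximation.}
Define $\hat\chi$ by $\hat\chi(0)=\dot{\hat\chi}(0)=0$ and $\ddot{\hat\chi}=\ddot\Pi+a_j$ on cell $j$. Here, with $\delta=\chi-\hat\chi$,
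\[
a_j=h^{-2}\big(\delta+\tfrac32h\dot\delta\big)\big|_{t=(j-1)h}.
\]
By \eqref{eq:resid}, the values at consecutive cell boundaries satisfy
\[
\begin{pmatrix}\delta\\ h\dot\delta\end{pmatrix}_{jh}
=\begin{pmatrix}1/2&1/4\\-1&-1/2\end{pmatrix}
\begin{pmatrix}\delta\\ h\dot\delta\end{pmatrix}_{(j-1)h}+O(\tau^3h^2).
\]
The square of this matrix is zero. Therefore
\begin{equation}\label{eq:dead}
|a_j|\le C\tau^3,\qquad|\delta|\le C\tau^3h^2\quad\text{on }[0,\tau].
\end{equation}

The function $J-\hat\chi/\alpha$ is again of the form \eqref{eq:prior}, with parameters that we denote by $\Xi'=\Phi_y(\Xi)$. The map $\Phi_y$ shifts each $Z_i$ by a constant of size $O(\tau)$. It shifts $U_j$ by $-a_j/\alpha$, which depends only on the earlier coordinates of $\Xi$ and on $y$ up to time $(j-1)h$. Set this shift to zero if an earlier coordinate lies outside $[-1,1]$. Then, for each $y$, the map $\Phi_y$ is a triangular bijection of $\mathbb R^{M+3}$ that preserves Lebesgue measure.

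For $\beta=-1$, parameters $\Xi'$ and the same $y$, the relative position is
\[
\bm z_-=(x+\alpha t^2/2)\bm f+(r+\hat\chi)\bm g .
\]
With $d_\pm=|\bm z_\pm|$, we have $|d_+-d_-|\le|\delta|$.

\emph{Step 3: the two laws overlap.}
Take as reference measure the product of the law of $\sigma W$ and Lebesgue measure. By \eqref{eq:gir}, the density of $(y,\Xi)$ given $\beta=1$ is $p_+=\Lambda(d_+)\prod_i\varphi(\Xi_i)$. The density given $\beta=-1$, pulled back by $\Phi_y$, is $p_-=\Lambda(d_-)\prod_i\varphi(\Xi_i')$. Both $d_+$ and $d_-$ are adapted to $y$ for fixed $\Xi$, and
\begin{equation}\label{eq:hell}
\sqrt{\Lambda(d_+)\Lambda(d_-)}=\Lambda\Big(\frac{d_++d_-}2\Big)\exp\Big(-\frac1{8\sigma^2}\int(d_+-d_-)^2\dd t\Big).
\end{equation}
By \eqref{eq:dead} and $\sigma^2=h^5$, the exponential is at least $\exp(-C\tau^7/h)$. Since $\sqrt\varphi$ is Lipschitz with compact support,
\begin{equation}\label{eq:shift}
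\int\sqrt{\varphi(x)\varphi(x+\zeta)}\,\dd x=1-\tfrac12\big\|\sqrt{\varphi(\cdot+\zeta)}-\sqrt\varphi\big\|_2^2\ge1-C\zeta^2 .
\end{equation}

Split $\Lambda((d_++d_-)/2)$ into one factor per cell, and integrate backward in time. First integrate over the increments of $y$ in cell $M$. No shift depends on them, and the last factor has conditional mean one. Next integrate over $U_M$, on which no earlier factor depends. By \eqref{eq:dead} and \eqref{eq:shift}, this gives at least $1-C\tau^6$. Repeat for the cells $M-1,\dots,1$, and finally integrate over the $Z_i$. The result is
\[
\int\sqrt{p_+p_-}\ \ge\ e^{-C\tau^7/h}\,(1-C\tau^6)^{\tau/h}\,(1-C\tau^2)^3 .
\]
The constants do not depend on $c_1$, and $\tau^7/h\le c_1$. So the right side is at least $1/2$ when $c_1$ and $\sigma$ are small. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lecam}
\int\min\{p_+,p_-\}\ge\frac12\Big(\int\sqrt{p_+p_-}\Big)^2\ge\frac18 .
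\end{equation}

\emph{Step 4: one of the two positions is inaccurate.}
At $t=\tau$, both $\bm z_\pm$ are within $C\tau$ of $\bm z_*$, and $\bm z_--\bm z_+=\alpha\tau^2\bm f+O(\tau^3)$. Their signed distances to $\Gamma$ thus differ by $\alpha\tau^2\bm f\cdot\bm\nu_*+O(\tau^3)$. Put $c_2=\alpha|\bm f\cdot\bm\nu_*|/3$, which is positive by \eqref{eq:star}. Wherever $p_+>0$, at least one of the two errors is at least $c_2\tau^2$. Averaging over $\beta$ and using \eqref{eq:lecam} gives probability at least $1/16$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\mathcal A_k$ be the event that $\varepsilon\ge c_2\tau^2$ somewhere in the $k$-th period. If this period contains no blind block, then $\mathcal A_k$ occurs by Lemma \ref{lem:visit}. Whether a block is the first blind block of the period is determined at its start. Applying Lemma \ref{lem:couple} to that block gives $\mathbb P(\mathcal A_k)\ge1/16$.

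By the reverse Fatou lemma, some realization $\bm o$ satisfies $\limsup_k\mathbb P(\mathcal A_k\mid\bm o)\ge1/16$. For this fixed admissible target,
\[
\limsup_{t\to\infty}\E\max_{[t,t+1]}\varepsilon\ge\frac{c_2\tau^2}{16T_b}\ge ch^{2/7}=c\,\sigma^{4/35}.\qedhere
\]
\end{proof}

\section{Encirclement at a Constant Distance}\label{sec:circle}

On a circle centered at the target, the tracking error is a function of the range. The bearing is then needed only to reach the pattern.

\begin{prop}\label{prop:circle}
Let $\Gamma$ be a strictly feasible circle of radius $r_c$ centered at the origin. For all small $\sigma>0$,
\[
c\,\sigma^{4/5}\le\mathcal E(\sigma)\le C\sigma^{4/5}\log^{2/5}(1/\sigma).
\]
\end{prop}

\begin{proof}
Let $h=\sigma^{2/5}$ throughout.

\emph{Upper bound.}
Use the controller of Proposition \ref{prop:upper}(a) until $\hat s_k$ exceeds the length of the lead-in by one. From then on $\ell=r_c-d$. Until a test fails, modify the controller as follows.

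Shrink the slots by $L_{k+1}=\max\{L_k/(1+c_0),L_*\}$, where $L_*=C_3(\sigma^2\log(1/\sigma))^{1/5}$. The value $L_*$ is reached within time $O(\tau)$. Replace each probe by a turn with $u=\bar u$, and let $Y_1,Y_2,Y_3$ be the mean measured ranges over its thirds. Use $r_c-Y_2$ as a fix of $\ell$ at the midpoint of the turn; a previous position fix supplies the value $r_c-|\hat{\bm z}|$. Compute $\hat x_k$ and $\hat m_k$ from the affine function through the last two fixes of $\ell$. Keep (T3), and replace (T1) and (T2) by
\begin{equation}\label{eq:dir}
Y_1-2Y_2+Y_3<0 .
\end{equation}

Call the new probe good if the noise in each $Y_l$ is at most $\mu(\lambda L_k/3)^2/8$ in absolute value. This noise has variance $3\sigma^2/(\lambda L_k)$. For large $C_3$, the probe is therefore good with probability at least $1-h^{10}$.

Suppose that the last two probes are good. Near the circle $|\ddot d|\le C$, so the fixes of $\ell$ have error $O(L_k^2)$. Thus \eqref{eq:est} holds there, after enlarging $C_0$ before $H$ and $B$ are chosen. Passing (T3) implies that the robot is near the circle, and hence that $V_k\le2HB$.

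Now apply \eqref{eq:auth} to both orientations of $\Gamma$. During the turn, $\ddot d\le-\mu$ if the motion is counterclockwise, and $\ddot d\ge\mu$ if it is clockwise. So \eqref{eq:dir} holds exactly when $\dot s>0$.

The modified tests therefore have the three properties used in Lemma \ref{lem:recover}. Passing them implies the hypotheses of Lemma \ref{lem:track}. They are passed when $V_k\le HB$ and $\dot s>0$. They fail when $d>R$. There are still at most $C/h$ probes per unit time. Hence Lemma \ref{lem:recover} and \eqref{eq:final} hold with $L=L_*$, which gives the upper bound.

\emph{Lower bound.}
Use blocks of length $2h$. On the first half of a block let $\bm o=\alpha t^2\bm\beta/2$, where $\bm\beta$ is drawn independently and uniformly from $\{\pm(1,0),\pm(0,1)\}$. On the second half, return to rest at the origin by a cubic. For a small fixed $\alpha\le1$ this target is admissible.

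Condition on the past at the start of a block. If $d<r_c/2$, the error is already at least $r_c/2$. Otherwise choose a coordinate axis making an angle of at most $\pi/4$ with the line of sight, and compare the two values of $\bm\beta$ along it. For the same $y$, the two ranges differ by at most $\alpha h^2$ on $[0,h]$, and by at least $\alpha h^2/2$ at $t=h$. By \eqref{eq:hell}, the two densities of $y$ satisfy
\[
\int\sqrt{p_+p_-}\ge e^{-\alpha^2h^5/(8\sigma^2)}\ge1/2 .
\]
By \eqref{eq:lecam}, each block therefore contains an error of at least $\alpha h^2/4$ with probability at least $1/32$. The reverse Fatou lemma again yields a fixed target, and $\mathcal E(\sigma)\ge ch^2=c\,\sigma^{4/5}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

A constant-speed robot that measures only the range can follow every strictly feasible smooth pattern around a slower, non-reacting target with bounded acceleration. Without noise, random weaving gives almost sure exponential convergence. With small white noise, the minimax exponent is $4/5$ for a circle centered at the target and $4/35$ for all other such patterns. No choice of filter or steering law improves these exponents.

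The results are asymptotic and assume that \eqref{eq:robot} is executed exactly. The switching frequency grows as the error decreases, and the constants have not been optimized. Whether the logarithmic factors in Theorem \ref{thm:main} are necessary remains open.

\end{document}
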